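\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\newtheorem{re}{Remark}
\newtheorem{ex}{Example}
\renewcommand{\qedsymbol}{\textsc{q.e.d.}}

\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\add}{\mathit{add}}
\newcommand{\del}{\mathit{del}}
\newcommand{\use}{\mathit{use}}
\newcommand{\give}{\mathit{give}}
\newcommand{\idle}{\mathit{idle}}

\title{A Decidable Theory of Timed Actions\\ for Planning with a Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study planning in continuous time with actions that have flexible
durations, delayed preconditions and delayed results, and that may overlap
with any number of copies of themselves. We prove that the existence of a plan
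meeting a given deadline is decidable, and Ackermann-complete, under two
hypotheses: the time points of an action are related by rational bounds on
their pairwise sums and differences, and every other precondition either
refers to just one of these points or is required throughout an interval whose
length is bounded away from zero. The feasible timings of given actions then
form a computable finite union of constraint networks. This covers
propositional PDDL~2.1 with positive minimal durations, where planning without
a deadline is undecidable. Admitting arbitrarily short intervals, any other
linear form in the time points, or one irrational delay makes the problem
undecidable.
\end{abstract}

\section{Introduction}

A classical plan is a sequence of actions. If there are finitely many states,
a shortest plan never visits a state twice, and this is why classical planning
is decidable. Actions that take time do not fit this argument.
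\begin{itemize}
\item A duration can be chosen from a continuum of values.
\item Preconditions and results can be attached to instants before, during or
after the execution.
\item An action can be started again while earlier executions are still under
way.
\end{itemize}
Think of posting parcels or of putting loaves into an oven. Nothing in the
description of these actions limits how many executions are pending, or how
close together they may begin.

Schwind \cite{Schwind} proposed the first-order modal logic $\mathcal{D}al$
for actions with such a temporal structure. Its laws have the form
$\pi(t_1)\rightarrow[a(t,d)]\rho(t_2)$, with a starting time $t$ and a
duration $d$ that can be quantified. Her paper ends with two aims: to work in
a decidable part of the language, with persistence of facts, and to obtain
plans by inferring temporal constraints from the laws. There is a serious
obstacle. Gigante, Micheli, Montanari and Scala \cite{GMMS} proved that
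planning in dense time is undecidable already for the propositional durative
actions of PDDL~2.1. They recover decidability by forbidding an action to
overlap with itself, or by prescribing a minimal distance between interfering
events.

We impose neither restriction and ask whether the goal can be reached
\emph{by a given deadline}. A deadline does not bound the size of a plan,
since arbitrarily many actions fit into a bounded stretch of continuous time.
We prove nevertheless that the question is decidable for a large class of
theories, which we call tame. In a tame theory the time points of an action
are related by rational bounds on pairwise sums and differences. A
precondition can be any first-order statement about the past and the future of
one time point, and it can require such a statement throughout an interval
between two points, provided that this interval cannot be arbitrarily short.
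Unbounded stocks of resources are allowed. For these theories we also compute
the exact temporal constraints under which given actions can be completed to a
plan. We then show that the restrictions on intervals, on linear forms and on
constants are each needed.

From $\mathcal{D}al$ we keep the action terms, the fluents with a time
argument and the quantified laws. We do not keep nested modalities, and we
build persistence into the semantics. Our results are thus about plans, and
not about validity in $\mathcal{D}al$.

\section{The language of timed actions}

The time axis is a real interval $\T=[0,H]$, where the \emph{deadline} $H$ is
a positive rational. The language has a finite set $F$ of \emph{fluents}, a
finite set $R$ of \emph{resources}, and variables $t,t',u,\dots$ ranging
over~$\T$.

\paragraph*{Constraints}
A \emph{unit constraint} has one of the forms
\[ t\bowtie c,\qquad t-t'\bowtie c,\qquad t+t'\bowtie c, \]
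where $c$ is rational and $\bowtie$ is one of $<,\le,=,\ge,>$. The first two
forms are \emph{difference constraints}.

\paragraph*{Temporal formulas}
These are built with $\neg$, $\wedge$ and $\exists$ from unit constraints and
from atoms $f^-(t)$ and $f^+(t)$, where $f\in F$. The atoms say that $f$ holds
just before, respectively just after, the events at time $t$.

\paragraph*{Actions}
An action $a$ has $k\ge1$ time points $t_1,\dots,t_k$ and is given by
\begin{itemize}
\item a temporal formula $\pi_a(t_1,\dots,t_k)$, its \emph{precondition};
\item an \emph{event} $e=(a,i)$ for each point $t_i$, with sets
$\add(e),\del(e)\subseteq F$ and vectors $\use(e),\give(e)\in\N^R$.
\end{itemize}
For instance, consider a law $\pi(t_1)\rightarrow[a(t,d)]\rho(t_2)$ in which
$t_1$ and $t_2$ are rational shifts of $t$ or $t+d$, and $\rho$ is a
conjunction of literals. It corresponds to an action with the four points $t$,
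$t+d$, $t_1$, $t_2$. Parameters ranging over finitely many objects are removed
by instantiation.

\paragraph*{Theories}
A \emph{theory} consists of a deadline, finitely many actions, a symmetric
\emph{exclusion} relation on their events, an initial state $s_0\subseteq F$,
an initial stock $\ell_0\in\N^R$, and a closed temporal formula $\gamma$. An
event may exclude itself. The formula $\gamma$ contains the goal and the
general laws of the domain.

\subsection{Semantical Characterization of Plans}

An \emph{occurrence} is a ground term $a(\tau_1,\dots,\tau_k)$ with all
$\tau_i\in\T$. A \emph{plan} is a finite multiset of occurrences. Each
occurrence contributes one copy of the event $(a,i)$ at time $\tau_i$, for
every $i$. Let $E(\tau)$ be the multiset of all events at time $\tau$. States
and stocks change by
\begin{align*}
s^+(\tau)&=\Bigl(s^-(\tau)\setminus\bigcup_{e\in E(\tau)}\del(e)\Bigr)
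 \cup\bigcup_{e\in E(\tau)}\add(e),\\
\ell^+(\tau)&=\ell^-(\tau)-\sum_{e\in E(\tau)}\use(e)
 +\sum_{e\in E(\tau)}\give(e).
\end{align*}
Between events they persist: $s^-(\tau)=s^+(\tau')$ and
$\ell^-(\tau)=\ell^+(\tau')$, where $\tau'$ is the last time before $\tau$
with an event. If there is none, the values are $s_0$ and $\ell_0$. The atom
$f^\pm(\tau)$ is true iff $f\in s^\pm(\tau)$.

\begin{de}
A plan is \emph{valid} if
\begin{itemize}
\item[(V1)] the precondition of each occurrence is true at its time points;
\item[(V2)] no two members of any $E(\tau)$ exclude each other, where two
copies of an event count as two members;
\item[(V3)] $\sum_{e\in E(\tau)}\use(e)\le\ell^-(\tau)$ for every $\tau$;
\item[(V4)] $\gamma$ is true.
\end{itemize}
\emph{Plan existence} is the problem whether a given theory has a valid plan.
\end{de}

\subsection{Tame Theories}

\begin{de}
A \emph{wide interval condition} is a formula
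\[ t'-t\ge c\ \wedge\ \forall u\,(t<u<t'\rightarrow\psi(u)), \]
where $c>0$ is rational and $\psi$ is a temporal formula with no free variable
other than $u$. A theory is \emph{tame} if each precondition is a Boolean
combination of unit constraints, temporal formulas with at most one free
variable, and wide interval conditions.
\end{de}

Tameness does not restrict $\gamma$, the number of time points of an action,
or the quantifiers inside the formulas with one free variable. It puts no
restriction on plans.

\subsection{Decidability, Complexity, Undecidability}

Ackermann-complete means complete for the class $\mathbf{F}_\omega$ under
primitive recursive reductions \cite{Schmitz}. Such a problem is decidable but
not primitive recursive.

\begin{theo}\label{th:main}
Plan existence for tame theories is decidable and Ackermann-complete.
\end{theo}

The proof folds the time axis onto a unit interval and scans all layers at
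once. A finite automaton checks the temporal formulas. Counters hold the
occurrences that the scan has met but not completed, and they also hold the
stocks. Tameness is what allows us to do without a test for zero. This proof
and the following ones are in the appendix.

The next theorem gives the inference of temporal constraints.

\begin{theo}\label{th:constraints}
Let $a_1,\dots,a_m$ be actions of a tame theory. The set of tuples
$(\bar\tau_1,\dots,\bar\tau_m)$ such that some valid plan contains the
multiset $\{a_1(\bar\tau_1),\dots,a_m(\bar\tau_m)\}$ is defined by a finite
disjunction of conjunctions of unit constraints, which can be computed. If the
theory uses only difference constraints, then difference constraints suffice.
\end{theo}

In the second case the answer is a finite union of simple temporal networks
\cite{DMP}, with strict inequalities allowed. The rest of the plan may have
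any size.

\begin{theo}\label{th:limits}
Plan existence is undecidable, even without resources, for each of the
following extensions of tame theories.
\begin{enumerate}
\item[(a)] Preconditions may contain
$\forall u\,(t+1<u<t'\rightarrow\neg f^+(u))$. This holds even if every action
has just two points $t,t'$ and requires $1\le t'-t\le2$.
\item[(b)] Preconditions may contain constraints $\lambda=c$ with rational
$c$. Here $\lambda=c_1t_1+\dots+c_kt_k$ is any one fixed form with nonzero
rational coefficients that is not a multiple of $t_1$, $t_1-t_2$ or $t_1+t_2$.
\item[(c)] Preconditions may contain $t'-t=\alpha$, where $\alpha$ is any one
fixed irrational number.
\end{enumerate}
\end{theo}

By Theorem \ref{th:main} and (b), the unit forms are exactly the rational
linear forms that can be admitted. For instance, the form $t_1-2t_2+t_3$,
which places a result halfway through an action, cannot be admitted. By (a),
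positive minimal durations are no substitute for the width of the intervals.

\section{Durative Action Theories}

We now turn to the propositional durative actions of PDDL~2.1 \cite{FL}.

\begin{de}\label{de:durative}
A \emph{durative theory} is a theory without resources of the following kind.
Each action has a start $t$ and an end $t'$. Its precondition is a conjunction
of
\begin{itemize}
\item a constraint $t'-t\in D$, where $D$ is an interval with a positive
rational lower bound and a rational or infinite upper bound;
\item literals over atoms $f^-(t)$ and $f^-(t')$, the conditions of the start
and of the end;
\item an \emph{invariant}, which requires given fluent literals just before
and just after every $u$ with $t<u<t'$.
\end{itemize}
Two events exclude each other iff one adds or deletes a fluent in the
condition of the other, or one adds a fluent that the other deletes. The goal
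is a conjunction of literals over atoms $f^+(H)$.
\end{de}

Durative theories are tame. Their valid plans remain valid when $H$ is
increased, so they also make sense without a deadline. The \emph{makespan} of
a plan is the time of its last event, and is $0$ for the empty plan.

\begin{theo}\label{th:pddl}\leavevmode
\begin{enumerate}
\item[(a)] Plan existence for durative theories with a deadline is
Ackermann-complete. It is hard already for $H=2$, no invariants, and the two
duration intervals $[\frac12,1]$ and $[1,2]$.
\item[(b)] Given a durative theory without a deadline that has a valid plan,
one can compute the infimum of the makespans and decide whether it is
attained.
\item[(c)] There is no primitive recursive function $g$ such that every
solvable durative theory of size $n$ with deadline $2$ has a valid plan in
which events that exclude each other are at least $1/g(n)$ apart.
\end{enumerate}
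\end{theo}

By (c), a planner that discretizes time with a primitive recursive number of
steps will miss some deadlines that can be met.

\begin{re}\label{re:merge}
By (V2), two executions of an action cannot consume the same fact at the same
instant. Some presentations of PDDL~2.1 collect simultaneous events in a set,
so that coinciding copies of an event merge. That reading is obtained by
letting no event exclude itself. Decidability and part (b) hold for it too,
with the same proofs. Hardness in (a), and part (c), are claimed only for
Definition \ref{de:durative} as stated. The next theorem does not depend on
this choice.
\end{re}

The action terms of $\mathcal{D}al$ also have object parameters, and we may
leave the number of objects open. Consider durative action schemas with
nullary and unary fluents. There are finitely many named objects, and any
finite number of \emph{spare} objects, which all have the same initial
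fluents. A schema mentions only its parameters and named objects, and the goal
mentions only named objects. Here we forbid \emph{self-overlap}: two
occurrences of the same ground action must occupy disjoint open intervals. The
\emph{open planning problem} asks whether, for some number of spare objects,
there is a valid plan without self-overlap that meets the deadline.

\begin{theo}\label{th:objects}
The open planning problem is Ackermann-complete for schemas with at most one
object parameter, and undecidable for schemas with two.
\end{theo}

\section{Example}

Schwind illustrates her logic with a story of Lewis \cite{Lewis}, in which
Suzy and Billy throw stones at a bottle. We let a stone fly for between one
and two seconds, and let the bottle break a tenth of a second after a hit.
Both children may throw as often as they like.

\begin{ex}
Let $H=5$. The fluent $B$, for ``broken'', is initially false. There are no
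exclusions and $\gamma$ is $\top$. Each child $p$ has two actions, with the
preconditions
\[
\begin{array}{ll}
\mathit{hit}_p(t,u,b): & 1\le u-t\le2\ \wedge\ b-u=\frac1{10}\ \wedge\
\neg B^-(u),\\[2pt]
\mathit{miss}_p(t,u): & 1\le u-t\le2\ \wedge\ B^-(u).
\end{array}
\]
The only result is that $\mathit{hit}_p$ adds $B$ at time $b$. This theory is
tame.
\end{ex}

When can $\mathit{hit}_{\mathit{suzy}}(t_1,u_1,b_1)$ and
$\mathit{miss}_{\mathit{billy}}(t_2,u_2)$ belong to one valid plan? If they
are the only throws, we need $u_2-u_1>\frac1{10}$, in addition to the unit
constraints in the two preconditions. Theorem \ref{th:constraints} takes all
further throws into account, and the additional constraint becomes
\[ u_1<u_2\ \wedge\ u_2>\tfrac{11}{10}. \]
Indeed, if $B$ is first added at time $b$, then $b\ge\frac{11}{10}$ and
$u_1\le b<u_2$. Conversely, a third stone can break the bottle at time
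$b=\max(u_1,\frac{11}{10})$.

\section{Conclusion and Related Work}

Rintanen \cite{Rintanen} proved that concurrent temporal planning in discrete
time is \textsc{ExpSpace}-complete. For dense time, Gigante et al.\
\cite{GMMS} obtain \textsc{PSpace}-completeness without self-overlap,
\textsc{ExpSpace}-completeness with self-overlap and a prescribed separation,
and undecidability in the remaining case. Theorem \ref{th:pddl} treats this
remaining case under a deadline. Valentini, Micheli and Cimatti \cite{VMC}
give a planner for actions with intermediate conditions and effects. Theorems
\ref{th:main} and \ref{th:limits}(a) show that, under a deadline and with
self-overlap, intermediate points preserve decidability while intermediate
intervals need not. For planning with timelines in dense time, decidable cases
have been obtained by restricting the synchronization rules \cite{BMMP}.

The closest work in method is that of Ouaknine, Rabinovich and Worrell
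\cite{ORW}. They decide the monadic logic of order and metric on bounded
intervals by stacking unit intervals, and Lemma \ref{lem:regular} is a version
of their idea. Their result does not give Theorem \ref{th:main}, because the
one-to-one grouping of events into occurrences is not a regular property of
the stacked word, and neither is the condition on stocks. The use of counters
for shuffled words and for identical processes is classical \cite{Gischer,GS}.
The classes in the proof of Theorem \ref{th:constraints} are variants of the
regions of Alur and Dill \cite{AD}. Irrational constants were known to make
timed automata undecidable on an unbounded time axis \cite{Miller}.

We have shown that for tame theories a deadline suffices both to decide
planning and to compute the temporal constraints of plans. We have not settled
the open planning problem with one object parameter when self-overlap is
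allowed. Nor have we treated durations that are chosen by the environment.

\begin{thebibliography}{99}\small
\bibitem{AD} R. Alur and D. Dill. A theory of timed automata.
\emph{Theoretical Computer Science} 126, 1994.
\bibitem{BMMP} L. Bozzelli, A. Molinari, A. Montanari and A. Peron. Complexity
of timeline-based planning over dense temporal domains: exploring the middle
ground. arXiv:1809.03103, 2018.
\bibitem{CO} W. Czerwi\'nski and \L. Orlikowski. Reachability in vector
addition systems is Ackermann-complete. \emph{FOCS} 2021.
\bibitem{DMP} R. Dechter, I. Meiri and J. Pearl. Temporal constraint networks.
\emph{Artificial Intelligence} 49, 1991.
\bibitem{vEB} P. van Emde Boas. The convenience of tilings. In
\emph{Complexity, Logic, and Recursion Theory}, Marcel Dekker, 1997.
\bibitem{FL} M. Fox and D. Long. PDDL2.1: an extension to PDDL for expressing
temporal planning domains. \emph{JAIR} 20, 2003.
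\bibitem{GS} S. German and A. P. Sistla. Reasoning about systems with many
processes. \emph{Journal of the ACM} 39, 1992.
\bibitem{GMMS} N. Gigante, A. Micheli, A. Montanari and E. Scala. Decidability
and complexity of action-based temporal planning over dense time.
\emph{Artificial Intelligence} 307, 2022.
\bibitem{Gischer} J. Gischer. Shuffle languages, Petri nets, and
context-sensitive grammars. \emph{Communications of the ACM} 24, 1981.
\bibitem{Leroux} J. Leroux. The reachability problem for Petri nets is not
primitive recursive. \emph{FOCS} 2021.
\bibitem{LS} J. Leroux and S. Schmitz. Reachability in vector addition systems
is primitive-recursive in fixed dimension. \emph{LICS} 2019.
\bibitem{Lewis} D. Lewis. Causation as influence. \emph{Journal of Philosophy}
97, 2000.
\bibitem{Miller} J. S. Miller. Decidability and complexity results for timed
automata and semi-linear hybrid automata. \emph{HSCC} 2000.
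\bibitem{Minsky} M. Minsky. \emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.
\bibitem{ORW} J. Ouaknine, A. Rabinovich and J. Worrell. Time-bounded
verification. \emph{CONCUR} 2009.
\bibitem{Rintanen} J. Rintanen. Complexity of concurrent temporal planning.
\emph{ICAPS} 2007.
\bibitem{Schmitz} S. Schmitz. Complexity hierarchies beyond Elementary.
\emph{ACM Transactions on Computation Theory} 8, 2016.
\bibitem{Schwind} C. Schwind. A first-order temporal logic for actions.
arXiv:0705.1999, 2007.
\bibitem{VMC} A. Valentini, A. Micheli and A. Cimatti. Temporal planning with
intermediate conditions and effects. \emph{AAAI} 2020.
\end{thebibliography}

\appendix
\section{Appendix: Proofs of the theorems}

A \emph{vector addition system with states} (VASS) has finitely many control
states and finitely many counters with values in $\N$. A transition changes
the state and adds a fixed integer vector to the counters, provided that no
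counter becomes negative. The \emph{reachability problem} asks whether some
run leads from a state $q_0$ with all counters zero to a state $q_f$ with all
counters zero. This problem belongs to $\mathbf{F}_\omega$ \cite{LS} and is
$\mathbf{F}_\omega$-hard \cite{CO,Leroux}. The class $\mathbf{F}_\omega$ is
closed under primitive recursive reductions \cite{Schmitz}.

\subsection{Decidability}

Fix a tame theory. We first remove its wide interval conditions. Choose a
rational $\eta>0$ smaller than all their constants $c$. An open interval of
length at least $c$ contains a multiple of $\eta$. So a wide interval
condition is equivalent to the conjunction of $t'-t\ge c$ and
\[
\bigvee_{m\in\eta\N\cap\T}\bigl(t<m<t'\ \wedge\
\forall u\,(t<u\le m\rightarrow\psi(u))\ \wedge\
\forall u\,(m\le u<t'\rightarrow\psi(u))\bigr).
\]
Next we rescale time so that $H$ and the constants of all unit constraints are
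even integers. Every precondition is now a Boolean combination of unit
constraints and formulas $\psi(t_i)$, with $\psi$ from a finite set $\Psi$ of
formulas with at most one free variable.

\begin{de}
The \emph{strip} of $\tau\in\T$ is $\lfloor\tau\rfloor$. The \emph{phase} of
$\tau$ is its distance $\theta\in[0,1]$ from the nearest even integer.
\end{de}

In an even strip $j$ we have $\tau=j+\theta$, and in an odd strip $j$ we have
$\tau=j+1-\theta$. So strip and phase determine $\tau$. As the phase grows,
time runs forwards in the even strips and backwards in the odd ones.

\begin{lem}\label{lem:fold}
The truth of a unit constraint with an even constant at $\tau,\tau'$ can be
computed from their strips and from the order relations among $0$, $1$ and
their phases $\theta,\theta'$.
\end{lem}

\begin{proof}
We have $\tau=2m\pm\theta$, where the strip determines $m$ and the sign, and
likewise for $\tau'$. So the constraint compares an even integer with
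$\theta$, $\theta-\theta'$ or $\theta+\theta'$. The first two lie in $[-1,1]$,
so only their signs matter. The third lies in $[0,2]$. It equals $0$ iff both
phases are $0$, and it equals $2$ iff both are $1$.
\end{proof}

\begin{de}
A \emph{grid} is a sequence $0=\theta_0<\dots<\theta_n=1$. The times with
phase $\theta_i$ are the \emph{cells} of its $i$-th \emph{column}, and we name
them by their strips. There are three \emph{kinds} of columns. The first
column has the even strips, the last column has the odd strips, and an inner
column has the strips $0,\dots,H-1$.

A \emph{chart} is a word consisting of a first column, any number of inner
columns and a last column, in which each cell lists each event $0$, $1$ or $2$
times. A plan \emph{fits} a chart on a grid of the same length if all its
events take place at cells, and the cell $\tau$ lists $E(\tau)$ with
multiplicities cut off at $2$.
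\end{de}

Charts are words over a finite alphabet and do not contain the numbers
$\theta_i$. A chart together with a grid determines the states $s^\pm(\tau)$
for all $\tau\in\T$, and hence the truth of all temporal formulas. This is so
whether or not some plan fits the chart.

\begin{lem}\label{lem:regular}
Let $\phi(t_1,\dots,t_k)$ be a temporal formula with even constants. Consider
charts in which one cell is marked for each $t_i$. The truth of $\phi$ at the
marked cells does not depend on the grid. The marked charts that satisfy
$\phi$ form a regular language, and an automaton for it can be computed in
primitive recursive time.
\end{lem}

\begin{proof}
We use induction on $\phi$. For unit constraints, apply Lemma \ref{lem:fold}.

The atom $f^+(t)$ is true iff one of the following holds: $f\in s_0$ and no
cell $\tau\le t$ deletes $f$; or some cell $\tau\le t$ adds $f$ and no cell in
$(\tau,t]$ deletes it. For $f^-(t)$, disregard the cell $t$. The temporal
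order of two cells is determined by their strips and by the order of their
columns. So these are first-order properties of the marked word, and they are
regular. The Boolean cases are clear.

Consider $\exists t\,\phi$. The phase of a witness either belongs to the grid
or lies strictly between two neighbours in it. In the second case we can
insert an inner column without events at that phase, which changes no state.
Conversely, a column can be inserted between any two neighbours of any grid.
So $\exists t\,\phi$ holds iff $\phi$ holds after we either mark an existing
cell for $t$, or insert one empty inner column and mark one of its cells. By
induction this does not depend on the grid, and a nondeterministic automaton
can guess the mark and the insertion.

Each step of the induction takes elementary time.
\end{proof}

\begin{de}
In an \emph{annotated chart}, each cell also carries a subset of $\Psi$. The
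annotated chart is \emph{correct} if each subset consists of exactly the
formulas true at its cell, no cell lists two events that exclude each other,
and $\gamma$ is true.
\end{de}

The correct annotated charts form a regular language. Indeed, by Lemma
\ref{lem:regular} an automaton can guess a cell with a wrong annotation and
verify the guess, and we take the complement. The other two conditions are
regular as well. Let $\mathcal B$ be an automaton for this language.

It remains to decide whether the events of such a chart can be grouped into
occurrences and supplied with resources.

\begin{de}
The \emph{profile} of an occurrence in an annotated chart consists of
\begin{itemize}
\item its action;
\item the partition of its points into groups $G_1,\dots,G_m$ of equal phase,
listed by increasing phase;
\item the kind of the column of each group;
\item the strip and the annotation of each point.
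\end{itemize}
A profile gives a truth value to each unit constraint of the precondition, by
Lemma \ref{lem:fold}, and to each $\psi(t_i)$, by the annotation. It is
\emph{good} if these values make the precondition true.
\end{de}

There are finitely many profiles, and the good ones can be listed. We
introduce a counter $x_{p,h}$ for each good profile $p$ with $m$ groups and
each $1\le h<m$. We also introduce a vector of counters $y_j\in\N^R$ for each
strip $j=0,\dots,H$.

\begin{de}\label{de:execution}
For a good profile $p$ with $m$ groups and $1\le h\le m$ there is a
\emph{move} $(p,h)$. It is \emph{enabled} in a column if this column has the
kind and the annotations that $p$ prescribes for $G_h$. The move
\begin{itemize}
\item \emph{emits} the event of each point of $G_h$ in the strip of that
point;
\item \emph{takes} $1$ from $x_{p,h-1}$ if $h>1$, and \emph{puts} $1$ on
$x_{p,h}$ if $h<m$;
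\item for each event $e$ emitted in an even strip $j$, takes $\use(e)$ from
$y_j$ and puts $\give(e)$ on $y_j$;
\item for each event $e$ emitted in an odd strip $j$, takes $\give(e)$ from
$y_j$ and puts $\use(e)$ on $y_j$.
\end{itemize}
A \emph{round} on a column is a finite multiset of enabled moves with two
properties. First, the emitted events, with multiplicities cut off at $2$, are
those listed in the column. Second, the total taken from each counter is at
most its value \emph{before} the round.

An \emph{execution} of an annotated chart performs one round on each column,
from first to last, subject to the following boundary conditions. All
$x_{p,h}$ are zero at the beginning and at the end. At the beginning,
$y_0=\ell_0$ and $y_j=y_{j+1}$ for all odd $j$. At the end, $y_j=y_{j+1}$ for
all even $j<H$.
\end{de}

\begin{lem}\label{lem:execution}
There is a valid plan iff some correct annotated chart has an execution.
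\end{lem}

\begin{proof}
In both directions we use the identity
\begin{equation}\label{eq:stock}
\ell^-(\tau)-\sum_{e\in E(\tau)}\use(e)
=\ell^+(\tau)-\sum_{e\in E(\tau)}\give(e).
\end{equation}
Condition (V3) says that its two sides are nonnegative.

$(\Rightarrow)$ Take a grid that contains the phases of all events of the
plan, and the chart that the plan fits on it, annotated with the true
formulas. It is correct by (V2) and (V4). By (V1) each occurrence has a good
profile $p$. Let it contribute the move $(p,h)$ in the column of its group
$G_h$, for every $h$. These moves are enabled and emit the right events. The
columns of one occurrence increase strictly, so each unit taken from $x_{p,h}$
was put there in an earlier round, and none is left at the end.

Let $L_j=\ell^-(j)$ for $j\le H$, and $L_{H+1}=\ell^+(H)$. For even $j$, start
$y_j$ at $L_j$. At each cell $\tau$ of the strip it passes from $\ell^-(\tau)$
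to $\ell^+(\tau)$, and it ends at $L_{j+1}$. For odd $j$, start $y_j$ at
$L_{j+1}$. It passes from $\ell^+(\tau)$ to $\ell^-(\tau)$, and it ends at
$L_j$. In both cases the amounts taken are available, by (\ref{eq:stock}) and
(V3). The boundary conditions hold.

$(\Leftarrow)$ Choose any grid of the right length. Number the copies of each
move in the order of the rounds. Since $x_{p,h}$ begins and ends at zero, the
moves $(p,h)$ and $(p,h+1)$ are made equally often. By the second property of
rounds, the $\nu$-th move $(p,h+1)$ is made in a strictly later column than
the $\nu$-th move $(p,h)$. So the $\nu$-th moves $(p,1),\dots,(p,m)$ together
define an occurrence with profile $p$. The plan consisting of all these
occurrences fits the chart. The chart is correct and the profiles are good, so
(V1), (V2) and (V4) hold.

Now read the successive values of $y_j$ in the direction of time, that is,
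backwards when $j$ is odd. At each cell $\tau$ the value changes by the sum of
$\give(e)-\use(e)$ over $E(\tau)$. By the boundary conditions, strip $0$
begins with $\ell_0$, and each later strip begins with the value at which the
preceding strip ends. So these values are the stocks of the plan. The second
property of rounds says that the left side of (\ref{eq:stock}) is nonnegative
in even strips and that the right side is nonnegative in odd strips. Hence
(V3) holds.
\end{proof}

\begin{re}
The grid in the second half of the proof can be rational. So a tame theory
with a valid plan has one in which all times are rational.
\end{re}

\begin{lem}\label{lem:vass}
Plan existence for tame theories reduces to VASS reachability in primitive
recursive time.
\end{lem}

\begin{proof}
For each counter $z$ of Definition \ref{de:execution}, the VASS has two
counters $z$ and $z'$. It works in three stages.

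First it adds $\ell_0$ to $y_0$. For each odd $j$ and each resource, it raises
the corresponding components of $y_j$ and $y_{j+1}$ together, any number of
times.

Then it guesses an annotated chart column by column, running $\mathcal B$ in
its control. In each column it performs any number of enabled moves, one at a
time. A move takes from the unprimed counters and puts on the primed ones. The
control counts the emitted events up to $2$, and the column can be closed only
if they agree with its lists. After a column has been closed, and before the
next column or stage begins, any number of units can be transferred from each
$z'$ to $z$.

Finally, if $\mathcal B$ accepts, the VASS lowers corresponding components of
$y_j$ and $y_{j+1}$ together for even $j<H$, and lowers the components of
$y_H$, any number of times. It then enters $q_f$.

An execution of a correct annotated chart gives a run to $q_f$ with all
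counters zero: empty the primed counters after every column. Conversely, given
such a run, regard $z+z'$ as the value of $z$. Within a column the unprimed
counters only decrease. So the total taken from $z$ is at most the value of
$z+z'$ when the column was opened, and the moves form a round. The first and
last stages give the boundary conditions. Now apply Lemma
\ref{lem:execution}.
\end{proof}

\subsection{Complexity and Temporal Constraints}

\begin{lem}\label{lem:hard}
VASS reachability reduces in primitive recursive time to plan existence for
durative theories with $H=2$, no invariants, and the duration intervals
$[\frac12,1]$ and $[1,2]$.
\end{lem}

\begin{proof}
By splitting transitions, assume that each of them increments or decrements
one counter by $1$. The fluents are the control states, a fluent $\idle$, and
a fluent $v_z$ for each counter $z$. Initially $q_0$ and $\idle$ are true. The
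goal is $q_f$ and $\idle$. Say that an event \emph{replaces} $f$ by $f'$ if it
has the condition $f$, deletes $f$ and adds $f'$.

Each transition from $q$ to $q'$ becomes an action whose start replaces $q$ by
$q'$. An increment of $z$ has its duration in $[1,2]$, and its end replaces
$\idle$ by $v_z$. A decrement of $z$ has its duration in $[\frac12,1]$, and
its end replaces $v_z$ by $\idle$.

Consider a valid plan. By induction over its event times, exactly one control
state is true, and exactly one of $\idle$ and the $v_z$ is true. Indeed, two
simultaneous starts would both require and delete the true control state, so
they would exclude each other. The same holds for ends. Hence the starts take
place at times $\sigma_1<\dots<\sigma_n$ and follow a path from $q_0$ to
$q_f$. The ends come in consecutive pairs: the end of an increment, then the
end of a decrement of the same counter. If these belong to the steps $i$ and
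$j$ of the path, then
\[ \sigma_i+1\ \le\ \text{end of step } i\ <\ \text{end of step } j\ \le\
\sigma_j+1 , \]
and so $i<j$. Thus the increments of each counter are matched bijectively with
later decrements of that counter. The path is therefore a run that begins and
ends with all counters zero.

Conversely, take such a run with $n$ steps and let $\delta=1/(n+1)$. Match the
$\nu$-th increment of each counter with its $\nu$-th decrement. Start step $i$
at time $i\delta$. If step $j$ is a decrement, end it at $1+j\delta$, and end
the increment matched with it at $1+(j-\frac12)\delta$. All durations are
admissible and the ends come in the required pairs, so the plan is valid.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Combine Lemmas \ref{lem:vass} and \ref{lem:hard}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:constraints}]
Rescale so that $H$ and all constants are even integers. Let $\beta$ be an
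increasing bijection of $[0,1]$. Consider the bijection of $\T$ that keeps the
strip and applies $\beta$ to the phase. By Lemma \ref{lem:fold} it preserves
all unit constraints with even constants, and in particular the order. So it
carries valid plans to valid plans.

Call two tuples equivalent if they have the same strips and the same order
relations among their phases, $0$ and $1$. Equivalent tuples are carried to
each other by such a bijection. So the set in question is a union of
equivalence classes. There are finitely many classes, and each is defined by a
conjunction $\chi$ of unit constraints.

To test a class, add a new action which has all the points of $a_1,\dots,a_m$,
with copies of their events that inherit all exclusions. Its precondition is
the conjunction of $\chi$ and their preconditions. Give it one more point,
constrained to be $0$, whose event excludes itself and adds a new fluent $f$,
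initially false. Add $f^+(0)$ to $\gamma$. The resulting theory is tame, and
its valid plans contain exactly one occurrence of the new action. It has a
valid plan iff the class belongs to the set, and Theorem \ref{th:main} decides
this.

If the theory has only difference constraints, use instead the bijections
\begin{equation}\label{eq:shift}
\tau\mapsto\lfloor\tau\rfloor+\beta(\tau-\lfloor\tau\rfloor),
\end{equation}
which preserve all difference constraints with integer constants. The classes
are now given by the integer parts and by the order relations among $0$ and
the fractional parts. They are defined by conjunctions of difference
constraints.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pddl}]
Part (a) follows from Lemmas \ref{lem:vass} and \ref{lem:hard}.

(b) If the empty plan is valid, the answer is $0$. Otherwise rescale so that
the finite duration bounds are integers, and find the least positive integer
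deadline $H$ that can be met. Use Theorem \ref{th:main} to test whether some
valid plan has all its ends strictly before $H$. If none does, the infimum is
$H$ and is attained. If one does, its makespan lies in $(H-1,H)$, and the maps
(\ref{eq:shift}) move it arbitrarily close to $H-1$. The infimum is then $H-1$
and is not attained.

(c) In the theories of Lemma \ref{lem:hard}, consecutive starts exclude each
other, since the first adds the condition of the second. A function $g$ as in
(c) would therefore bound the length of a shortest run by $2g(n)+1$, where $n$
is the size of the theory. VASS reachability would then be primitive
recursive, which it is not.
\end{proof}

\subsection{Undecidability}

\begin{proof}[Proof of Theorem \ref{th:limits}(a)]
Reachability is undecidable if transitions can also test a counter for zero
\cite{Minsky}. Use the construction of Lemma \ref{lem:hard}, with decrements
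of duration exactly $1$ and a new fluent $w_z$, initially false, for each
counter $z$. A zero test of $z$ is an action of duration $1$. Its start
changes the control state as before. Its end has the condition $\idle$ and
adds $w_z$. Every increment of $z$ gets the further precondition
\begin{equation}\label{eq:narrow}
\forall u\,(t+1<u<t'\rightarrow\neg w_z^+(u)).
\end{equation}
All starts of these actions exclude each other, and so do all their ends. One
more action, $\mathit{reset}$, has duration $1$ and no exclusions, and deletes
all $w_z$ at its end.

A valid plan gives a path and a matching as before. Suppose that an increment
$i$ of $z$ is matched with the decrement $j$, and that a step $h$ with $i<h<j$
tests $z$. Let step $i$ end at time $\tau$. The test ends at $\sigma_h+1$,
which lies strictly between $\sigma_i+1$ and $\sigma_j+1$. It cannot end
before $\tau$, by (\ref{eq:narrow}). It cannot end at $\tau$, by exclusion. It
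cannot end after $\tau$, since $\idle^-$ is false on $(\tau,\sigma_j+1]$. So
there is no such step $h$, and every tested counter is zero.

Conversely, schedule a run as in Lemma \ref{lem:hard}. Let a test $h$ end at
$1+h\delta$, and let a reset end at $1+(h+\frac14)\delta$. No matched pair of
the tested counter has $i<h<j$, so (\ref{eq:narrow}) holds and the plan is
valid.
\end{proof}

For the other two parts we use the following tiling problem. Given finitely
many square tiles with coloured sides, can some finite nonempty rectangle be
tiled so that adjacent sides have equal colours, and the sides on the border,
and no others, are white? This is undecidable by the standard encoding of a
halting Turing machine computation, with one configuration in each row (see
\cite{vEB}).

\begin{lem}\label{lem:copy}
Let $g_1,\dots,g_m$ be strictly increasing partial functions on $\T$. Suppose
that for every $n$ there are pairwise disjoint nonempty open intervals
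$J_0,\dots,J_n\subseteq\T$ such that each $J_h$ with $h<n$ is mapped onto
$J_{h+1}$ by some $g_i$ defined on all of $J_h$. Then plan existence is
undecidable for tame theories on $\T$, without resources, extended by the
constraints $t'=g_i(t)$ as conjuncts of preconditions.
\end{lem}

\begin{proof}
A \emph{label} is a tile together with a lower and an upper \emph{index} from
$\{0,\dots,m\}$, where an index is $0$ iff that side of the tile is white. The
fluents are the labels and two fluents $\mathit{in}$ and $\mathit{out}$, all
initially false. A fluent $f$ \emph{rises} at $t$ if
$\neg f^-(t)\wedge f^+(t)$. A \emph{mark} is a time at which a label rises.

There are no exclusions. For each label there is a one-point action that adds
it, and a one-point action $\mathit{clear}$ deletes all fluents. For
$1\le i\le m$, the action $\mathit{copy}_i(t,t')$ adds $\mathit{out}$ at $t$
and $\mathit{in}$ at $t'$. It requires that $t'=g_i(t)$, and that $t$ and $t'$
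are marks whose labels satisfy the following conditions.
\begin{itemize}
\item The upper side at $t$ and the lower side at $t'$ have the same colour,
and both have index $i$.
\item The left sides are both white or both not white, and likewise the right
sides.
\end{itemize}
The formula $\gamma$ makes the following first-order statements.
\begin{enumerate}
\item Only one label rises at each mark, and some mark has lower index $0$.
\item The first mark has a white left side and the last has a white right
side. The right colour of each mark is the left colour of the next. Thus the
white left and right sides divide the marks into \emph{rows}.
\item Neighbours in a row have equal lower indices and equal upper indices.
\item The fluent $\mathit{out}$ rises at each mark with nonzero upper index,
and $\mathit{in}$ rises at each mark with nonzero lower index.
\end{enumerate}

Given a tiling with $n+1$ rows, take intervals $J_0,\dots,J_n$. Put the marks
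of the bottom row into $J_0$ and carry them to the following intervals by the
given maps. Use the corresponding tiles, indices and copy actions, and put a
$\mathit{clear}$ between any two consecutive marks. This plan is valid.

Conversely, take a valid plan and a row $\xi_1<\dots<\xi_r$ with upper index
$i\ne0$. By 4, each $g_i(\xi_h)$ is a mark whose label fits above that of
$\xi_h$. In particular $g_i(\xi_1)$ begins a row $\zeta_1<\zeta_2<\cdots$.
This row has lower index $i$, so by 4 each $\zeta_h$ is the image of a mark
under $g_i$.

Suppose that $\zeta_h=g_i(\xi_h)$. Then $\xi_h$ ends its row iff $\zeta_h$
does. If neither does, $g_i(\xi_{h+1})$ is a mark after $\zeta_h$, so
$g_i(\xi_{h+1})\ge\zeta_{h+1}$. Also $g_i^{-1}(\zeta_{h+1})$ is a mark after
$\xi_h$, so $\zeta_{h+1}\ge g_i(\xi_{h+1})$. By induction, $g_i$ maps the
first row onto the second, which we call its successor.

A row has at most one predecessor, since its lower index determines the map. A
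row with lower index $0$ has none. There are finitely many rows, so the
sequence of successors of such a row ends, and it ends in a row with upper
index $0$. These rows form a tiling.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limits}(b) and (c)]
(b) Let $H=2$. The constraint $\sum_i c_i(t_i-1)=0$ is available. If two
coefficients differ in absolute value, constrain all other variables to equal
$1$. Otherwise $k\ge3$ and two coefficients are equal. In that case equate
their two variables, keep a third variable, and constrain the rest to equal
$1$. Either way we obtain the relation $t'-1=\mu(t-1)$ with $\mu\ne0$ and
$|\mu|\ne1$, using auxiliary points whose events have no effects. Exchanging
$t$ and $t'$ if necessary, we may assume $|\mu|<1$. This map sends $\T$ into
$\T$, and applying it twice through a further auxiliary point defines
$g_1(t)=1+\mu^2(t-1)$. Apply Lemma \ref{lem:copy} with
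$J_h=(1+\mu^{2h+2},\,1+\mu^{2h})$.

(c) We may assume $\alpha>0$. Take an integer $H>\alpha+1$, and let
$g_1(t)=t+\alpha$ and $g_2(t)=t-1$. Starting from $\frac12$, apply $g_2$ when
the current point exceeds $1$, and $g_1$ otherwise. The points stay in
$(0,\alpha+1]$. After $h$ steps the point is $\frac12+i\alpha-j$ with $i+j=h$,
so the points are distinct because $\alpha$ is irrational. Apply Lemma
\ref{lem:copy} with sufficiently small intervals of equal length centred at
the first $n+1$ points.
\end{proof}

\subsection{Objects}

\begin{proof}[Proof of Theorem \ref{th:objects}]
Suppose that each schema has at most one parameter, and let $L>0$ be the least
lower bound on a duration. Without self-overlap, a ground action occurs at
most $H/L$ times. So the number of occurrences that involve any one spare
object has a computable bound. Call the nullary fluents and the fluents of
named objects \emph{shared}.

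For each nonempty list of schemas within this bound we form a single action,
with a start and an end point for each entry. It stands for everything that
happens to one spare object. Its events have the effects and the exclusions
that concern shared fluents. Its precondition contains the duration
constraints, and the conditions and invariants on shared fluents. The fluents
of the spare object are read and changed by the entries of the list alone.
Hence the order relations among the points determine whether the conditions,
invariants and exclusions on these fluents are respected, and whether there is
self-overlap. We add the disjunction of the admissible orders to the
precondition.

The occurrences that involve no spare object are also bounded in number, and
we combine them into actions in the same way. Each of these latter actions
gets an extra point at time $0$, and the extra events exclude themselves and
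each other. So a valid plan has at most one occurrence of such an action. The
resulting theory is tame. Its valid plans correspond to the solutions of the
open problem, with one spare object for each occurrence of an action of the
first sort. The construction is primitive recursive, so Theorem \ref{th:main}
gives the upper bound.

For hardness, give each action of Lemma \ref{lem:hard} a parameter that it
does not use. Erasing the parameters turns a solution into a valid plan of the
original theory. In the other direction, use a different spare object for each
occurrence.

For two parameters we reduce from Post's correspondence problem, with pairs
$(u_i,w_i)$ of nonempty words. Take a finite automaton, with initial state
$q_0$ and one final state $q_f$, that accepts the nonempty concatenations of
the following blocks: the letters of $u_i$ tagged with $U$, followed by the
letters of $w_i$ tagged with $W$. For $X\in\{U,W\}$ there is a named object
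$o_X$, which initially satisfies the unary fluents $\mathit{last}_X$ and
$\mathit{next}_X$. Spare objects initially satisfy $\mathit{new}$. The nullary
fluents $q_0$ and $\idle$ are initially true, and the goal is $q_f$ and
$\idle$.

A transition from $q$ to $q'$ that reads the letter $b$ with tag $X$ becomes a
schema with parameters $x,y$ and duration in $[1,3]$. Its start replaces $q$
by $q'$, replaces $\mathit{last}_X(x)$ by $\mathit{last}_X(y)$, and requires
and deletes $\mathit{new}(y)$. Its end replaces $\mathit{next}_X(x)$ by
$\mathit{next}_X(y)$. The end also replaces $\idle$ by $v_b$ if $X=U$, and
$v_b$ by $\idle$ if $X=W$. Let $H=3$.

In a valid plan the starts take place one at a time, and so do the ends. The
starts follow an accepting path. They build two chains of distinct objects,
beginning at $o_U$ and $o_W$, whose links spell $u_{i_1}\cdots u_{i_k}$ and
$w_{i_1}\cdots w_{i_k}$. Because of $\mathit{next}_X$, the links of each chain
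end in the order of the chain. The ends alternate between the two chains with
equal letters, and $\idle$ holds at the deadline. So the two words are equal.
Conversely, a solution of the correspondence problem gives a valid plan with
all starts in $(0,1)$ and all ends in $(2,3)$, in which no ground action
occurs twice.
\end{proof}

\end{document}
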